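\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{A 17/12 Bound for the TSP on All Cycle Cut Instances,\\ and Maximum Entropy Beyond Half-Integrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The four-thirds conjecture predicts that every solution $x$ of the Subtour LP for the metric TSP can be rounded to a tour of cost at most $\frac43c(x)$. Jin, Klein, and Williamson recently proved that the maximum entropy algorithm achieves $\frac{10}{7}c(x)$ when $x$ is half-integral and satisfies the cycle cut condition. We go beyond their theorem in two ways.

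First, for every cycle cut instance, half-integral or not, we construct a new distribution over 1-trees with marginals $x$ under which the tree and its cheapest parity-correcting matching cost at most $\frac{17}{12}c(x)$ in expectation. This bounds the integrality gap on the class by $\frac{17}{12}<\frac{10}{7}$, and it gives a randomized polynomial-time rounding algorithm with ratio $\frac{17}{12}+\varepsilon$. Second, the maximum entropy algorithm itself keeps the ratio $\frac{10}{7}$ on every cycle cut instance with no cut of value strictly between 2 and 3, a condition weaker than half-integrality.
\end{abstract}

\section{Introduction}

An instance of the metric traveling salesman problem (TSP) is a complete graph $G$ on a set $V$ of $n\ge3$ cities, with symmetric nonnegative edge costs $c$ that satisfy the triangle inequality. The task is to find a Hamiltonian cycle of least cost. Since an Euler tour can be shortcut without increasing its cost, it is enough to find a cheap connected spanning multigraph in which all degrees are even.

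The classical algorithm of Christofides \cite{Chr76} and Serdyukov \cite{Ser78} builds such a multigraph from a spanning tree and a matching of the tree's odd-degree vertices. Wolsey \cite{Wol80} proved that its cost is within a factor $\frac32$ of the Subtour LP \cite{DFJ54}:
\begin{equation}\label{LP}
\begin{aligned}
\min\quad & c(x)=\textstyle\sum_e c_ex_e\\
\text{s.t.}\quad & x(\delta(v))=2 && \forall\, v\in V,\\
& x(\delta(S))\ge2 && \forall\, \emptyset\ne S\subsetneq V,\\
& x\ge0 .
\end{aligned}
\end{equation}
Here $\delta(S)$ denotes the edges leaving $S$, and $x(F)=\sum_{e\in F}x_e$. We call $x(\delta(S))$ the \emph{value} of the cut $S$.

The \emph{maximum entropy algorithm} \cite{AGM17,OSS11} draws the tree at random, from the distribution of largest entropy whose marginals are prescribed by an LP solution. Karlin, Klein, and Oveis Gharan \cite{KKO24,KKO22} analyzed a version that draws a \emph{1-tree}, meaning a spanning tree with one more edge. They brought both the approximation ratio and the integrality gap down to $\frac32-10^{-36}$, and Gurvits, Klein, and Leake \cite{GKL24} improved this to about $\frac32-10^{-34}$.

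More is known when $x$ is \emph{half-integral}, that is, when its entries lie in $\{0,\frac12,1\}$. In this case Klein and Taziki \cite{KT25}, following \cite{KKO20,GLL24}, obtained the ratio $1.49776$. The conjectured bound of $\frac43$ has been proved for half-integral cycle cut instances \cite{JKW25}, and a recent preprint \cite{Bha26} proves it for half-integral points that decompose into closed trails of length at most four. Our starting point is the theorem of Jin, Klein, and Williamson \cite{JKW26} that the maximum entropy algorithm has ratio $\frac{10}{7}$ on half-integral cycle cut instances.

\subsection{Our Contribution}

We study the same cut structure without assuming half-integrality.

\begin{definition}[\cite{JKW25,JKW26}]
Let $x$ be feasible for \eqref{LP}. A set $S$ is \textbf{tight} if $x(\delta(S))=2$. The pair $(G,x)$ is a \textbf{cycle cut instance} if each tight set with at least two vertices is the disjoint union of two tight sets.
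\end{definition}

Our main theorem removes the half-integrality assumption of \cite{JKW26} and lowers the constant. To achieve this, it draws the 1-tree from a different distribution.

\begin{theorem}\label{thm:main}
Let $(G,x)$ be any cycle cut instance. There is a distribution $\mu$ over 1-trees with marginals $x$ such that, if $T\sim\mu$ and $M$ is a minimum-cost perfect matching on the odd-degree vertices of $T$, then
\[
\Ex{c(T)+c(M)}\le\frac{17}{12}\,c(x).
\]
Moreover, given $x$ and $\varepsilon>0$, a tour of expected cost at most $(\frac{17}{12}+\varepsilon)c(x)$ can be sampled in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

In particular, the integrality gap is at most $\frac{17}{12}\approx1.4167$ whenever some optimal LP solution satisfies the cycle cut condition. For half-integral $x$, the bound $\frac43$ of \cite{JKW25} is stronger. That paper asks whether its result extends to all cycle cut instances, and we know of no published bound for this class better than the general one. Theorem~\ref{thm:main} covers half of the distance from $\frac32$ to $\frac43$.

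Our second theorem leaves the algorithm of \cite{JKW26} unchanged and weakens the hypothesis.

\begin{theorem}\label{thm:maxent}
Let $(G,x)$ be a cycle cut instance with no cut of value strictly between $2$ and $3-\eta$, where $0\le\eta\le1$. For any root, let $T$ be drawn from the maximum entropy distribution over 1-trees with marginals $x$, and let $M$ be as above. Then
\[
\Ex{c(T)+c(M)}\le\frac{10+4\eta}{7}\,c(x).
\]
\end{theorem}

If $x$ is half-integral, then $2x$ is an Eulerian multigraph and every cut has integer value. So the case $\eta=0$ contains the theorem of \cite{JKW26}. It also covers points with arbitrarily small positive entries. For example, fix a cubic tree with leaf set $V$, and average the tours given by the leaf orders of its plane embeddings. The two sides of each tree edge are tight. Every other cut is crossed at least four times by at least half of these tours, so it has value at least 3.

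Like \cite{JKW25,JKW26}, we choose parities from the top of a hierarchy of tight sets downward. Those analyses track the four edges of a tight cut, whereas our tight cuts may have any number of edges. For Theorem~\ref{thm:main}, we first sample a sparse graph in which tight cuts have four edges on average. Inside it we construct a random even subgraph that leads to a tour of expected cost $\frac32c(x)$. We correlate its edges so that, around each set of the hierarchy, it is empty with probability at least $\frac17$. The empty subgraph is an expensive outcome, since it leads to a doubled 1-tree. We remove this outcome around all sets simultaneously, which gives the ratio $(\frac32-\frac17\cdot2)/(1-\frac17)=\frac{17}{12}$.

Two questions remain open: whether $\frac43$ holds on all cycle cut instances, and whether maximum entropy achieves $\frac{10}{7}$ on all of them.

\section{Preliminaries and the Algorithm}\label{sec:prelim}

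From now on, $E$ is the support of $x$, and all edge sets are subsets of $E$. To \emph{draw an edge from} a nonempty set $F$ is to pick $e\in F$ with probability $x_e/x(F)$.

We use the binary hierarchy of \cite{JKW26}. Fix a root $r$. Starting from $V-r$, repeatedly split a tight set into two tight sets until only singletons remain, and let $\cT$ be the resulting binary tree. It can be computed in polynomial time by listing the minimum cuts. We call the non-singleton sets of $\cT$ \emph{inner}. For an inner set $S$ with children $A$ and $B$, define
\[
L_S=\delta(A)\cap\delta(S),\qquad R_S=\delta(B)\cap\delta(S),\qquad E_S=\delta(A)\cap\delta(B),\qquad Z_S=\delta(S)\cup E_S .
\]
Any two of $L_S,R_S,E_S$ together form a tight cut, so $x(L_S)=x(R_S)=x(E_S)=1$. If the child $A$ is inner, put $t_A=x(E_S\cap L_A)$. Since $\delta(A)=L_S\cup E_S=L_A\cup R_A$, we have
\begin{equation}\label{eq:cross}
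x(E_S\cap L_A)=x(\delta(S)\cap R_A)=t_A,\qquad x(E_S\cap R_A)=x(\delta(S)\cap L_A)=1-t_A .
\end{equation}
The same holds with $B$ in place of $A$.

The \emph{bundles} are the sets $E_S$ together with the two \emph{root bundles} $L_{V-r}$ and $R_{V-r}$. They partition $E$. A set with one edge from each bundle induces a spanning tree on every $S\in\cT$ and has two edges at $r$, so it is a 1-tree.

As in \cite{JKW26}, the \emph{maximum entropy distribution} draws one edge from each bundle independently. To explain the name, consider any distribution with marginals $x$ over 1-trees made of a spanning tree of $V-r$ and one edge of each root bundle. The edges inside $S\in\cT$ have total value $|S|-1$, which forces exactly one edge in every bundle. Subject to this, independent choices maximize the entropy.

\paragraph{Completions.}
Call a multiset $X$ of edges \emph{valid} if every vertex has even degree in $X$ and every bundle contains at most two of its members. The \emph{completion} of $X$ is the random pair $(T,J)$ obtained by treating each bundle $F$ as follows.
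\begin{itemize}
\item If $X$ has no member in $F$, draw an edge from $F$ and put it in both $T$ and $J$.
\item If $X$ has one member in $F$, put it in $T$.
\item If $X$ has two members in $F$, put a uniformly random one in $T$ and the other in $J$.
\end{itemize}
Then $T$ is a 1-tree, and $J$ has the same odd-degree vertices as $T$. Thus $J$ contains edge-disjoint paths pairing up these vertices, and the triangle inequality gives $c(M)\le c(J)$.

\paragraph{The algorithm.}
The distribution of Theorem~\ref{thm:main} is built in three steps.

\medskip\noindent\textbf{Step 1: a sparse multigraph.}
We sample a multigraph $H$ with two edges from each bundle. These count as distinct edges of $H$ even if they are copies of the same edge of $E$. Each inner set $S$ gets two \emph{anchors}, which are edges of $H$, one in $L_S$ and one in $R_S$.

Draw two edges independently from each root bundle, and make the first an anchor of $V-r$. Then process the inner sets $S$ from the top down, adding to $H$ an edge $a_S\in E_S$ for the child $A$ and an edge $b_S\in E_S$ for the child $B$. If $A$ is a singleton, draw $a_S$ from $E_S$. Otherwise, let $\ell$ be the anchor of $S$ in $L_S$. Draw $a_S$ from $E_S\cap R_A$ if $\ell\in L_A$, and from $E_S\cap L_A$ if $\ell\in R_A$. The anchors of $A$ are $\ell$ and $a_S$. The edge $b_S$ and the anchors of $B$ are defined in the same way from the anchor of $S$ in $R_S$.

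Let $W_S$ be the list of the edges of $H$ in $\delta(S)$ other than the anchors of $S$, in the order in which they were drawn, and let $k_S=|W_S|$. For inner children, $W_A$ is $W_S\cap L_S$ followed by $b_S$, and $W_B$ is $W_S\cap R_S$ followed by $a_S$.

\begin{fact}\label{fact:H}
Step 1 is well defined, each edge of $H$ is distributed as a draw from its bundle, and $\Ex{k_S}=2$ for every inner set $S$.
\end{fact}
\begin{proof}
We show by induction that the anchors of $S$ are distributed as draws from $L_S$ and from $R_S$, respectively. This holds for $V-r$. Suppose that it holds for $S$ and that $A$ is inner. By \eqref{eq:cross}, we draw $a_S$ from $E_S\cap R_A$ with probability $x(E_S\cap R_A)$, and from $E_S\cap L_A$ with probability $x(E_S\cap L_A)$. So we never draw from an empty set, and $\Prob{a_S=e}=x_e$ for all $e\in E_S$. Each $e\in\delta(A)$ is therefore an anchor of $A$ with probability $x_e$. The argument for $B$ is the same.

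It follows that the expected number of edges of $H$ in $\delta(S)$ is $2x(\delta(S))=4$. Two of these edges are anchors.
\end{proof}

\noindent\textbf{Step 2: an even subgraph.}
Given $H$, we sample a subset $X$ of its edges in which all degrees are even. This step is described in Section~\ref{sec:analysis}. Viewed as a multiset of edges of $E$, the set $X$ is valid.

\medskip\noindent\textbf{Step 3: removing the empty outcome.}
We apply the next fact with $\pi=\frac17$ to the distribution of $X$, averaged over $H$, and take the completion of the resulting $X'$. The proof is the standard gluing of consistent local distributions along a tree.

\begin{fact}\label{fact:glue}
Let $X$ be a random valid multiset, and suppose that $0\le\pi<1$ and $\Prob{X\cap Z_S=\emptyset}\ge\pi$ for all inner $S$. Then there is a random valid multiset $X'$ such that, for every inner $S$ and every multiset $Y$,
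\begin{equation}\label{eq:remove}
\Prob{X'\cap Z_S=Y}=\frac{\Prob{X\cap Z_S=Y}-\pi\cdot\one[Y=\emptyset]}{1-\pi}.
\end{equation}
\end{fact}
\begin{proof}
The right-hand side defines a probability distribution $p_S$. Sample $X'\cap Z_{V-r}$ from $p_{V-r}$ and proceed downward. When we reach an inner set $A$ with parent $S$, the part of $Z_A$ already decided is exactly $\delta(A)\subseteq Z_S$. The distributions $p_S$ and $p_A$ have the same marginal on $\delta(A)$. We may therefore sample $X'\cap E_A$ from $p_A$ conditioned on $X'\cap\delta(A)$, and then $X'\cap Z_A$ has distribution $p_A$.

Every bundle and every cut $\delta(v)$ lies within some $Z_S$. On each $Z_S$, the multiset $X'$ agrees with some outcome of $X$. Hence $X'$ is valid.
\end{proof}

\section{Analysis}\label{sec:analysis}

In this section we construct Step 2 and prove Theorem~\ref{thm:main}. For an edge $e$ of $H$, the \emph{bit} $X_e\in\{0,1\}$ records whether $e\in X$. Bits are added modulo 2.

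Consider a list $W=(e_1,\dots,e_k)$ whose edges carry weights $w_1,\dots,w_k$. For a \emph{pattern} $\sigma\in\{0,1\}^k$, let
\begin{equation}\label{eq:density}
d(\sigma)=1+\sum_{j=2}^{k}2^{j-2}\,w_j\,(-1)^{\sigma_1+\sigma_j}\,\one[\sigma_1=\dots=\sigma_{j-1}],
\qquad \nu(\sigma)=2^{-k}d(\sigma).
\end{equation}
Informally, $w_j$ measures the tendency of bit $j$ to copy the earlier bits when they all agree. Complementing all bits leaves $\nu$ unchanged. Also, summing $\nu$ over any one coordinate gives the function \eqref{eq:density} of the shorter list, with each remaining edge keeping its weight. Indeed, averaging $d$ over $\sigma_i$ cancels the term $j=\max(i,2)$, halves the later terms, and preserves the earlier ones.

The next definition takes the place of the stationarity condition of \cite{JKW26}.

\begin{definition}\label{def:adm}
A weighted list of length $k$ is \textbf{admissible} if the following hold, where $w_j$ is read as $0$ for $j>k$.
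\begin{enumerate}[(i)]
\item $0\le w_j\le\frac57$ for all $j$, and $w_j=0$ for $j\ge5$.
\item If $w_3>\frac27$, then $w_2\ge\frac17$ and $w_2+2w_3=\frac97$.
\item If $w_4>0$, then $w_4\le\frac27$ and $w_2+2w_3+4w_4=\frac97$.
\item If $k\in\{2,3\}$, then $w_2+2w_3\ge\frac17$.
\end{enumerate}
For fixed $H$, we say that $X$ is \textbf{admissible at} an inner set $S$ if
\begin{itemize}
\item its pattern on $W_S$ has distribution $\nu$ for some admissible weights, and
\item $|X\cap L_S|$ and $|X\cap R_S|$ always have the same parity $g_S$, and $g_S$ is a fair bit independent of this pattern.
\end{itemize}
\end{definition}

Conditions (i)--(iii) pass to sublists. To see this, note that if the third edge of a sublist has weight above $\frac27$, then it was also third in the original list, so its predecessors are unchanged. The same reasoning applies to a fourth edge of positive weight.

We first state what Step 2 has to achieve.

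\begin{lemma}\label{lem:reduce}
Suppose that for every outcome $H$ of Step 1 we can sample, in polynomial time, a subset $X$ of its edges such that:
\begin{enumerate}[(1)]
\item every vertex has even degree in $X$;
\item in each bundle, the bits of the two edges of $H$ are independent and fair;
\item $\Prob{X\cap Z_S=\emptyset\mid H}\ge(4-k_S)/14$ for every inner set $S$.
\end{enumerate}
Then Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Let $(T,J)$ be the completion of $X$. By (2), a bundle contains zero, one, or two members of $X$ with probabilities $\frac14,\frac12,\frac14$, independently of $H$. With Fact~\ref{fact:H}, this gives
\[
\Prob{e\in T}=\tfrac14x_e+\tfrac12x_e+\tfrac14x_e=x_e,\qquad \Prob{e\in J}=\tfrac14x_e+\tfrac14x_e=\tfrac12x_e .
\]
For the completion of the empty set, both probabilities are $x_e$.

By (3) and $\Ex{k_S}=2$, Fact~\ref{fact:glue} applies with $\pi=\frac17$. Completion treats each bundle separately, so by \eqref{eq:remove} the completion $(T',J')$ of $X'$ satisfies
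\[
\Prob{e\in T'}=\frac{1-\pi}{1-\pi}\,x_e=x_e,\qquad \Prob{e\in J'}=\frac{\frac12-\pi}{1-\pi}\,x_e=\frac5{12}\,x_e .
\]
Taking $\mu$ to be the distribution of $T'$ proves the first claim.

For the second claim, assume $\varepsilon<\frac17$ and set $\pi=\frac17-\varepsilon$. Run Steps 1 and 2 independently $N=\lceil\varepsilon^{-2}\ln(10n/\varepsilon)\rceil$ times. By Hoeffding's inequality, the uniform distribution on these samples satisfies the hypothesis of Fact~\ref{fact:glue} except with probability at most $ne^{-2N\varepsilon^2}\le\varepsilon/10$. If it does, each $p_S$ is an explicit table with at most $N$ entries, and we sample and complete $X'$ in polynomial time. Otherwise we complete the empty set, at expected cost $2c(x)$.

Let $f$ be the average, over the $N$ samples, of the expected cost $c(T)+c(J)$ of the completion, and put $Q=(f-2\pi c(x))/(1-\pi)$. When the hypothesis holds, $Q$ is the expected cost of our completion given the samples. In every case $Q\ge-c(x)/3$. Since $\Ex{f}=\frac32c(x)$, the overall expected cost is at most
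\[
\Ex{Q}+\frac{\varepsilon}{10}\cdot\frac73\,c(x)=\left(\frac{\frac32-2\pi}{1-\pi}+\frac{7\varepsilon}{30}\right)c(x)\le\left(\frac{17}{12}+\frac{49\varepsilon}{72}+\frac{7\varepsilon}{30}\right)c(x)\le\left(\frac{17}{12}+\varepsilon\right)c(x).\qedhere
\]
\end{proof}

For the rest of this section $H$ is fixed. We choose the bits from the top of $\cT$ downward, beginning at the root.

\begin{lemma}\label{lem:base}
The four bits on $\delta(r)$ can be chosen so that $X$ is admissible at $V-r$, the root has even degree, and property (2) holds for both root bundles.
\end{lemma}
\begin{proof}
The list $W_{V-r}$ has one edge in each root bundle. Give it the admissible weights $(0,\frac17)$, sample its pattern from $\nu$, and sample an independent fair bit $g$. Set the bits of the two anchors so that both root bundles have parity $g$. In each root bundle, the non-anchor bit is fair and independent of $g$, which gives (2).
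\end{proof}

Now suppose that $X$ is admissible at $S$. Write $W_S=(e_1,\dots,e_k)$ and $g=g_S$, and call $W^L=W_S\cap L_S$ and $W^R=W_S\cap R_S$ the two \emph{sides}. A \emph{copying rule} for a nonempty side $P$ is a nonnegative function $\alpha$ on patterns that
\begin{itemize}
\item is supported on patterns that are constant on $P$, and
\item is unchanged when all bits of $P$ are complemented.
\end{itemize}
Its \emph{mass} is $|\alpha|=\sum_\sigma\alpha(\sigma)$. The only rule for an empty side is $\alpha=0$.

Let $\alpha$ and $\beta$ be rules for $W^L$ and $W^R$ with $\alpha+\beta\le\nu$. Given the pattern $\sigma$ on $W_S$, we choose the bits of $a=a_S$ and $b=b_S$ by one of three options.
\begin{enumerate}
\item With probability $\alpha(\sigma)/\nu(\sigma)$, let $X_b$ be the common value of $\sigma$ on $W^L$.
\item With probability $\beta(\sigma)/\nu(\sigma)$, let $X_a$ be the common value of $\sigma$ on $W^R$.
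\item With the remaining probability, let $X_b$ be a new fair bit.
\end{enumerate}
In each option the other bit is determined by $X_a+X_b=g$. The \emph{new lists} are $W^L$ followed by $b$ with weight $|\alpha|$, and $W^R$ followed by $a$ with weight $|\beta|$. We write $\zero$ for the all-zero pattern.

\begin{lemma}\label{lem:copy}
With this choice, $|X\cap\delta(A)|$ and $|X\cap\delta(B)|$ are even, property (2) holds for $E_S$, and
\begin{equation}\label{eq:empty}
\Prob{X\cap Z_S=\emptyset}=\tfrac14\bigl(\nu(\zero)+\alpha(\zero)+\beta(\zero)\bigr).
\end{equation}
If the new lists are admissible, then $X$ is admissible at each inner child of $S$.
\end{lemma}
\begin{proof}
The set $X$ has parity $g$ on each of $L_S$, $R_S$, and $E_S$, which proves the first claim.

Let $\tau$ be the restriction of $\sigma$ to $W^L$, and let $\nu^L$ be its distribution. Condition on $\tau$, on $g$, and on option 2. By the invariance of $\beta$, the common value on $W^R$ is then a fair bit, and hence so is $X_b$. The bit $X_b$ is also fair under option 3. Option 1 occurs only when $\tau$ is constant, and it occurs together with each of the two constant values with probability $|\alpha|/2$. Therefore, for either value of $g$,
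\[
\Prob{\tau,\ X_b=y\mid g}=\frac{\nu^L(\tau)}2+
\begin{cases}
\phantom{-}|\alpha|/4&\text{if $\tau$ is constantly $y$,}\\
-|\alpha|/4&\text{if $\tau$ is constantly $1-y$,}\\
\phantom{-}0&\text{otherwise.}
\end{cases}
\]
(If $W^L$ is empty, the correction term is zero.) This is the distribution \eqref{eq:density} of the first new list, and it does not depend on $g$. In particular, $X_b$ is fair and independent of $X_a+X_b$, which is property (2).

Suppose that $A$ is inner. The bit of the anchor $\ell\in L_S$ equals $g$ plus the sum of the bits of $\tau$. Whichever of $L_A,R_A$ contains $\ell$, all its other edges of $H$ belong to $W_A$. So $g_A$ equals $g$ plus a function of the pattern on $W_A$, and it is thus a fair bit independent of that pattern. The argument for $B$ is symmetric.

Finally, $X$ misses $Z_S$ exactly when $g=0$, $\sigma=\zero$, and $X_a=X_b=0$. This event has probability
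\[
\tfrac12\Bigl(\alpha(\zero)+\beta(\zero)+\tfrac12\bigl(\nu(\zero)-\alpha(\zero)-\beta(\zero)\bigr)\Bigr),
\]
which is \eqref{eq:empty}.
\end{proof}

Copying thus serves two purposes: it increases \eqref{eq:empty} at $S$, and it supplies condition (iv) to the children. The next lemma provides enough copying for (iv) even when the list is long.

\begin{lemma}\label{lem:room}
Suppose that the weights on $W_S$ are admissible.
\begin{enumerate}[(a)]
\item If $k\ge3$, a side of size one has a rule $\alpha\le\nu$ of mass $\frac17$.
\item If $k\ge4$, a side of size two has a rule $\alpha\le\nu$ of mass $\frac1{14}$, except possibly when the side is $\{e_1,e_2\}$ and $w_2\ge\frac17$.
\item If (b) provides a rule for both sides, the two rules can be chosen with sum at most $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rules can be scaled down, so it suffices to reach at least the stated masses. By the \emph{volume} of a set $\Omega$ of patterns we mean $2^{-k}|\Omega|$. Suppose that the patterns in $\Omega$ are constant on a side $P$, that $\Omega$ is closed under complementing $P$, and that $d\ge\theta$ on $\Omega$. Then $\theta2^{-k}\one_\Omega$ is a rule for $P$ bounded by $\nu$, and its mass is $\theta$ times the volume of $\Omega$.

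Let $j=4$ if $k\ge4$ and $w_2<\frac37$, and let $j=3$ otherwise. We claim that
\begin{equation}\label{eq:gamma}
d\ge 2^{j-2}/7\quad\text{on}\quad\Gamma=\{\sigma_1\ne\sigma_2\}\cup\{\sigma_1=\dots=\sigma_j\}.
\end{equation}
If $\sigma_1\ne\sigma_2$, then $d=1-w_2$. This is at least $\frac27$, and it exceeds $\frac47$ when $j=4$. If $\sigma_1=\dots=\sigma_j$, then $d\ge1$ unless $j=3$, $w_4>0$, and $\sigma_4\ne\sigma_1$. In that case $w_2\ge\frac37$, and (iii) gives
\[
d=1+w_2+2w_3-4w_4=2(w_2+2w_3)-\tfrac27\ge\tfrac47 .
\]
This proves \eqref{eq:gamma}.

Let $P\ne\{e_1,e_2\}$ be a side of size one or two. Let $\Omega$ consist of the patterns that are constant on $P$ and satisfy one further condition:
\begin{itemize}
\item if $P$ contains neither $e_1$ nor $e_2$, that $\sigma_1\ne\sigma_2$;
\item if $P$ contains exactly one of them, that $\sigma$ is constant on $\{e_1,\dots,e_j\}\setminus P$.
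\end{itemize}
In the second case, $\sigma_1=\sigma_2$ forces the first $j$ bits to agree. So in both cases $\Omega\subseteq\Gamma$. Moreover, $\Omega$ is closed under complementing $P$, and its volume is at least $2^{1-|P|}2^{2-j}$. We obtain mass at least $2^{1-|P|}/7$, as required.

Next let $P=\{e_1,e_2\}$, with $k\ge4$ and $w_2<\frac17$. Then $w_3\le\frac27$ by (ii). The set $\Omega=\{\sigma_1=\sigma_2,\ \sigma_3=\sigma_4\}$ has volume $\frac14$, and on it $d\ge1-2w_3\ge\frac37$. This gives mass $\frac3{28}>\frac1{14}$ and completes (a) and (b).

In (c) we have $k=4$. If the sides are $\{e_1,e_2\}$ and $\{e_3,e_4\}$, the rules above have disjoint supports. Otherwise each side contains exactly one of $e_1,e_2$. Let $P$ be the side containing $e_3$, and let $P'$ be the other side. The patterns constant on both sides form a subset $\Omega_0\subseteq\Gamma$ of volume $\frac14$, closed under complementing either side.

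If $j=4$, then $\Omega_0$ provides mass $\frac17$, and we give half of it to each side. If $j=3$, then $\Omega_0$ provides mass $\frac1{14}$, which we give to $P'$. For $P$ we use the patterns that are constant on $P$ but not on $P'$. These lie in $\Gamma$, because $\sigma_3$ equals $\sigma_1$ or $\sigma_2$ on them. They form a set of volume $\frac14$ disjoint from $\Omega_0$, so they provide another $\frac1{14}$.
\end{proof}

We can now carry out the inductive step.

\begin{lemma}\label{lem:step}
If the weights on $W_S$ are admissible, there are rules $\alpha,\beta$ with $\alpha+\beta\le\nu$ such that both new lists are admissible and
\begin{equation}\label{eq:target}
\nu(\zero)+\alpha(\zero)+\beta(\zero)\ge\tfrac27(4-k).
\end{equation}
\end{lemma}
\begin{proof}
Since (i)--(iii) pass to sublists, we need to check them only for the appended edges. We must also check (iv).

\medskip\noindent\textbf{Case 1: $k\ge4$.}
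Here \eqref{eq:target} is automatic. Give a side of size one a rule of mass $\frac17$. Give a side of size two a rule of mass $\frac1{14}$, unless it is $\{e_1,e_2\}$ and $w_2\ge\frac17$. All other sides get the zero rule. Both rules are nonzero only if both sides have size two, so Lemma~\ref{lem:room} lets us ensure $\alpha+\beta\le\nu$. The chosen masses give (iv). They are at most $\frac17$, and they are zero on sides of size three or more, so (i)--(iii) hold as well.

\medskip
In the remaining cases $1\le k\le3$. Let $D=\frac27(4-k)-\nu(\zero)$ be the amount that the rules must contribute to \eqref{eq:target}. Conditions (i) and (ii) imply $w_2+2w_3\le\frac97$. Together with (i) and (iv), this gives
\[
\begin{array}{c|l|l}
k&\nu(\zero)&D\\\hline
1&1/2&5/14\\
2&(1+w_2)/4\in[2/7,\,3/7]&\in[1/7,\,2/7]\\
3&(1+w_2+2w_3)/8\in[1/7,\,2/7]&\in[0,\,1/7]
\end{array}
\]
In each row $0\le D\le\nu(\zero)$.

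\medskip\noindent\textbf{Case 2: $k\le3$ and one side is empty.}
By symmetry, let $W^R$ be empty. Let $\alpha$ equal $D$ on the two constant patterns and zero elsewhere, and let $\beta=0$. Then $\alpha\le\nu$, and \eqref{eq:target} holds. The second new list is a single edge of weight zero. The first has $w_{k+1}=2D$, and it is admissible:
\begin{itemize}
\item for $k=1$ we get $w_2=\frac57$;
\item for $k=2$ we get $w_3\le\frac47$ and $w_2+2w_3=\frac97$, while $w_2\ge\frac17$ by (iv) for $W_S$;
\item for $k=3$ we get $w_4\le\frac27$ and $w_2+2w_3+4w_4=\frac97$.
\end{itemize}

\noindent\textbf{Case 3: $k\le3$ and neither side is empty.}
By symmetry, let $|W^L|=1$. Let $\one_L$ and $\one_R$ be the indicator patterns of the two sides. They are complementary, so they have the same probability $q$. We claim that $q\ge D/2$, or equivalently that $\nu(\zero)+2q\ge\frac27(4-k)$.
\begin{itemize}
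\item If $k=2$, then $\nu(\zero)+2q=(3-w_2)/4\ge\frac47$.
\item If $k=3$ and $W^L\ne\{e_3\}$, then $\nu(\zero)+2q=(3-w_2+2w_3)/8\ge\frac27$.
\item If $k=3$ and $W^L=\{e_3\}$, then $\nu(\zero)+2q=(3+3w_2-2w_3)/8$. When $w_3\le\frac27$, this is at least $\frac{17}{56}>\frac27$. Otherwise, by (ii), it equals $(\frac{12}{7}+4w_2)/8\ge\frac27$.
\end{itemize}
Let $\alpha$ equal $D/2$ on $\zero$ and $\one_L$, and let $\beta$ equal $D/2$ on $\zero$ and $\one_R$. These are rules of mass $D$ that satisfy $\alpha+\beta\le\nu$ and \eqref{eq:target}. If $k=2$, both new lists are admissible, because $\frac17\le D\le\frac27$.

Now let $k=3$, and let $w$ be the weight of the later edge of $W^R$. The probability that both bits of $W^R$ are zero is
\[
\frac{1+w}{4}=\nu(\zero)+q\ge\frac27-\frac D2 .
\]
Hence $w+2D\ge\frac17$. Since also $D\le\frac17$, the second new list is admissible.

To make the first new list admissible, we raise the mass of $\alpha$ to $\frac17$. If $w_3>\frac27$, then $D=0$ by (ii), so $\beta=0$ and we take $\alpha$ from Lemma~\ref{lem:room}(a). If $w_3\le\frac27$, then every pattern has $d\ge\min(1-w_2,\,1-2w_3)\ge\frac27$, and so $\nu\ge\frac1{28}$. Neither rule uses the four patterns that are not constant on $W^R$, and these patterns are closed under complementing $W^L$. We add $(\frac17-D)/4\le\frac1{28}$ to $\alpha$ on each of them.
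\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with Lemma~\ref{lem:base}, and use the rules of Lemma~\ref{lem:step} at every inner set from the top down. By Lemma~\ref{lem:copy}, $X$ stays admissible, and properties (1) and (2) of Lemma~\ref{lem:reduce} hold. Property (3) follows from \eqref{eq:empty} and \eqref{eq:target}.

The rules and $\nu$ are given by explicit formulas. Each new weight is one of finitely many rational affine functions of earlier weights, so all weights have polynomial bit length. Thus $X$ can be sampled in polynomial time, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\section{Analysis of the Maximum Entropy Algorithm}

We now prove Theorem~\ref{thm:maxent}. As in \cite{JKW26}, we couple the maximum entropy 1-tree with an explicit set of edges that corrects its parities. We obtain the coupling from a flow with values in $\mathbb{F}_2^3$. A nonzero vector is annihilated by exactly three of the seven nonzero linear functionals on this space, and this is the source of the constant $\frac37$. The same device is classical in the study of nowhere-zero 8-flows and cycle covers \cite{Jae79,BJJ83}.

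\begin{lemma}\label{lem:pair}
Under the hypothesis of Theorem~\ref{thm:maxent}, each inner set $S$ has a random pair $(e,e')$ of edges with the following properties. Each of $e,e'$ is distributed as a draw from $E_S$. For each inner child $A$ of $S$ with $0<t_A<1$, exactly one of $e,e'$ lies in $L_A$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Let $A$ be such a child, let $B$ be its sibling, and let $A_1,A_2$ be the children of $A$. The cuts $A_1\cup B$ and $A_2\cup B$ have values $4-2t_A$ and $2+2t_A$, in some order. The smaller value is $3-|1-2t_A|$, which exceeds 2. The hypothesis therefore gives $|1-2t_A|\le\eta$.

Give each edge of $E_S$ a type in $\{0,1\}^2$ recording its membership in $L_A$ and in $L_B$, where these sets are taken to be empty for singleton children. Lay out the edges as arcs of lengths $x_e$ on a circle of circumference 1, with the types in the cyclic order $00,01,11,10$. Then $E_S\cap L_A$ and $E_S\cap L_B$ are both arcs. Let $e$ and $e'$ be the edges at a uniformly random point and at its antipode. An arc of length $t$ contains exactly one of these two points with probability $1-|1-2t|$.
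\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxent}]
Choose a uniformly random nonzero linear functional $\chi:\mathbb{F}_2^3\to\mathbb{F}_2$. We will sample copies of edges and give them labels in $\mathbb{F}_2^3$, independently of $\chi$. For every inner set $S$, the labels on $L_S$ and the labels on $R_S$ will have the same sum $\gamma_S$. Along the way we build edge sets $T$ and $J$.

Fix $\gamma_{V-r}\ne0$. Draw one edge from each root bundle, label it $\gamma_{V-r}$, and put it in $T$. Put it in $J$ as well if $\chi(\gamma_{V-r})=0$.

Then process the inner sets $S$ from the top down. For a child $A$ of $S$, let $u_A$ be the sum of the labels on $\delta(S)\cap L_A$, or $0$ if $A$ is a singleton. Define $u_B$ in the same way. Among the eight vectors of $\mathbb{F}_2^3$, choose
\[
h\notin\{u_A,\ u_A+\gamma_S,\ u_B,\ u_B+\gamma_S\}.
\]
Sample $(e,e')$ by Lemma~\ref{lem:pair}, independently of everything so far. Label a copy of $e$ with $h$ and a copy of $e'$ with $h+\gamma_S$. The labels on each of $\delta(A)$ and $\delta(B)$ now sum to zero, so the invariant passes to the children. Extend $T$ and $J$ as follows.
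\begin{itemize}
\item If $\chi(\gamma_S)=1$, then $\chi$ is 1 on exactly one of the two new labels. Put the edge with that label in $T$.
\item If $\chi(\gamma_S)=0$, put $e$ in $T$. Put $e'$ in $J$ if $\chi(h)=1$, and put $e$ in $J$ if $\chi(h)=0$.
\end{itemize}

Which member of the pair enters $T$, and which enters $J$, is determined before the pair is sampled. So, conditioned on $\chi$ and on all earlier choices, the new edge of $T$ is a draw from $E_S$. Hence $T$ has the maximum entropy distribution. For the same reason,
\[
\Prob{f\in J}=x_f\,\Prob{\chi(\gamma_S)=0}\qquad\text{for all }f\in E_S .
\]
An edge $f$ of a root bundle is in $J$ with probability $\frac37x_f$.

Modulo 2, the multiset $T+J$ consists of the sampled copies on whose labels $\chi$ is 1. The labels around each vertex sum to zero, so all degrees of $T+J$ are even. Thus $c(M)\le c(J)$.

We claim that $\Prob{\gamma_A=0}\le\eta$ for every inner set $A$. This is clear for $V-r$, so let $A$ have parent $S$. If $t_A\in\{0,1\}$, then $E_S$ equals $L_A$ or $R_A$ by \eqref{eq:cross}. In that case $\gamma_A=\gamma_S$, and the claim follows by induction. Otherwise, with probability at least $1-\eta$, exactly one of $e,e'$ lies in $L_A$. Then $\gamma_A$ is $u_A+h$ or $u_A+h+\gamma_S$, and both are nonzero by the choice of $h$.

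Since $\chi$ is independent of the labels, the claim gives $\Prob{\chi(\gamma_S)=0}\le\frac37+\frac47\eta$ for every inner $S$. Therefore $\Ex{c(J)}\le\frac{3+4\eta}{7}c(x)$. Adding $\Ex{c(T)}=c(x)$ completes the proof.
\end{proof}

\end{document}
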